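\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Ke}{K_{\mathrm e}}
\newcommand{\Ks}{K_\star}
\newcommand{\dw}{\Delta\mathbf w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Compute-Update Federated Learning with Decoding Errors:\\ The Optimal Speedup of Blind Lattice Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper analyzes lattice-coded over-the-air federated learning with $K$ devices that have no channel knowledge and a server with $M$ antennas. The convergence theorem of Azimi-Abarghouyi and Varshney for this setting assumes that lattice decoding never fails. We add a random rotation at each device and prove a bound that holds for any lattice, channel and decoder, with decoding errors included. Its leading term depends on the link only through an effective number of devices. Under Rayleigh fading, let $\Ks=K(1-(1+K\,\SNR)^{-2M/K})$. The integer lattice attains a universal fraction of $\Ks$ effective devices for all parameters. High-dimensional lattices attain $(1-o(1))\Ks$ as $K$ and $K\,\SNR$ grow. Conversely, for large models, no dithered lattice transmitter exceeds $\Ks$, whatever the receiver. With one antenna and fixed SNR, the optimal speedup of such transmitters is therefore $(2+o(1))\ln K$, while that of uncoded analog transmission stays bounded.
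\end{abstract}

\section{Introduction}
Wireless devices can train a common model without sharing their data through federated learning (FL) \cite{mcmahan}. In each round they compute local updates, which a server averages. Averaging over $K$ devices divides the gradient variance by $K$, but the uplink must then carry $K$ updates. Over-the-air FL sends all of them in one resource block.

Aligning these simultaneous signals normally takes channel state information at the transmitters (CSIT). Blind schemes do without it. In the compute-update scheme \texttt{FedCPU} \cite{src}, the devices send lattice points, and the server decodes one integer combination of them with coefficient vector $\mb a$. The main result, \cite[Theorem~3]{src}, bounds the optimality gap, with $(\mb 1^\top\mb a)^2/\|\mb a\|^2$ in the role of $K$.

That result leaves three gaps. It excludes decoding errors, whose contribution is described as intractable in \cite[Remark~6]{src}. It treats the normalized updates as independent and centered, although they estimate the same gradient. It also has no converse, so the best possible speedup is unknown. This work addresses all three in the same system model.

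\subsection{Prior Work}
\texttt{FedCPU} combines dithered lattice quantization \cite{zamir,uveqfed} with compute-and-forward \cite{nazer}. Its multi-layer successor \cite{aircpu} analyzes the decoding error probability of a single function computation. Convergence bounds for blind analog schemes appear in \cite{bfel,wafel}, and unbiased non-coherent aggregation is studied in \cite{dahl,wen}. To our knowledge, none of these works gives a speedup that grows without bound in $K$ at fixed $M$ with one channel use per parameter.

Fundamental limits of estimation and optimization over Gaussian channels without fading are given in \cite{lee,jha,jha2}. In particular, \cite{jha} separates digital from analog coding on a single link. Our converse follows the Fisher information approach of \cite{lee,barnes}. Applied directly, the inequality of \cite{barnes} limits the speedup to order $KM\ln(1+K\,\SNR)$. We remove the factor $K$ by a reflection argument.

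Several of our tools are borrowed. Rotating before quantization is used in \cite{suresh}. The symmetry that makes a rotated nonlinear quantizer unbiased comes from DRIVE and EDEN \cite{drive,eden}, and we apply it to a whole multiple-access link. Device-specific permutations decorrelate updates in \cite{jeon}. Sending quantizer outputs directly and decoding them jointly is the approach of \cite{lapidoth}.

\subsection{Key Contributions}
Throughout, let
\begin{align}\label{kstar}
\gamma=K\,\SNR,\qquad \Ks=K\bigl(1-(1+\gamma)^{-2M/K}\bigr).
\end{align}
Thus $\Ks$ lies between $1-1/e$ and $1$ times $\min\{K,2M\ln(1+\gamma)\}$.

\textit{Convergence with Decoding Errors:} For a rotated version of \texttt{FedCPU}, we compute the mean and the second moment of the aggregate exactly, for arbitrary updates and decoders (Theorem~\ref{t1}). We identify the best decoder (Theorem~\ref{t2}) and bound the optimality gap with no condition on the error probability (Theorem~\ref{t3}). The bound also covers heterogeneous data. Some change to the scheme is necessary, since the bound of \cite{src} can fail for the original one (Proposition~\ref{p1}).

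\textit{Lattice Selection:} We replace the integer program of \cite{src} by explicit designs. They give at least $\Ks/100$ effective devices for all parameters (Theorem~\ref{t4}), and $(1-o(1))\Ks$ in large systems (Theorem~\ref{t5}).

\textit{Matching Converse:} For large models, $\Ks$ is the limit for all dithered lattice and linear transmitters, including that of \texttt{FedCPU}. Uncoded analog transmission is limited to $10M$ (Theorem~\ref{t6}). Our upper and lower bounds differ by the condition number of the loss. When it equals one, their leading constants agree in large systems.

\section{System Model}
\subsection{Setup}
We use the model of \cite{src}. In each round, single-antenna device $k$ sends $\mb x_k\in\R^s$, where $s$ is the model size. It may also report two scalars without error. After stacking real and imaginary parts and rescaling, the server receives
\begin{align}
\mb Y=\sum_{k=1}^K\mb h_k\mb x_k^\top+\mb Z\in\R^{2M\times s},\qquad \E\|\mb x_k\|^2\le s\,\SNR,
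\end{align}
where $\mb Z$ has independent $\mathcal N(0,1)$ entries. The power is averaged over the randomness of the current round. The matrix $\mb H=[\mb h_1,\ldots,\mb h_K]$ is known only to the server. It is independent across rounds and independent of the data. The downlink is error-free, and the server shares randomness with the devices.

In Sections III and IV the law of $\mb H$ is arbitrary and may change with the round, so any fixed channel sequence is allowed. Sections V and VI assume Rayleigh fading, in which $\mb H$ has independent $\mathcal N(0,1)$ entries.

\subsection{Learning Algorithm}
The goal is to minimize $F=K^{-1}\sum_kF_k$, whose minimum is $F^*$. In round $t$, device $k$ starts at $\mb w_{k,t,0}=\mb w_{\mathrm G,t}$ and takes $\tau$ steps
\begin{align}\label{sgd}
\mb w_{k,t,i+1}=\mb w_{k,t,i}-\mu_t\mb g_{k,t,i},
\end{align}
where $\mb g_{k,t,i}$ is a stochastic gradient on a batch of size $B$. Its update is $\dw_k=\mb w_{k,t,\tau}-\mb w_{\mathrm G,t}$. The server forms an aggregate $\dw_{\mathrm G}$ and adds it to $\mb w_{\mathrm G,t}$. The optimality gap is $\mathcal E_t=\E F(\mb w_{\mathrm G,t})-F^*$.

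\subsection{Lattice Preliminaries}
\begin{definition}
For a full-rank lattice $\Lambda\subset\R^s$, let $Q_\Lambda$ be the nearest-point map, with ties broken in a translation-invariant way. The Voronoi region is $\mathcal V=Q_\Lambda^{-1}(\mb 0)$. A dither is a vector $\mb d$ uniform on $\mathcal V$, and $\sigma_{\mathrm q}^2=\E\|\mb d\|^2/s$.
\end{definition}

If $\mb d$ is independent of $\mb u$, then $\bs\epsilon=Q_\Lambda(\mb u+\mb d)-\mb d-\mb u$ is uniform on $\mathcal V$ and independent of $\mb u$ \cite{zamir}. In particular, $\E[Q_\Lambda(\mb u+\mb d)\mid\mb u]=\mb u$.

\section{Rotated Compute-Update Scheme}
We drop the round index in this section.

\subsection{Transmission Scheme}
Device $k$ performs four steps, with fresh shared randomness in each round.

1) It reports $\sigma_k=\|\dw_k\|/\sqrt s$ and sets $\widehat{\dw}_k=\dw_k/\sigma_k$. If $\sigma_k=0$, it sets $\widehat{\dw}_k=\mb 1$.

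2) It computes $\mb u_k=\mb R_k\widehat{\dw}_k$, where the $\mb R_k$ are independent Haar-distributed orthogonal matrices.

3) It computes $\bs\lambda_k=Q_\Lambda(\mb u_k+\mb d_k)$ with an independent dither $\mb d_k$.

4) It sends $\mb x_k=\mb A_k\bs\lambda_k$. The matrices $(\mb A_1,\ldots,\mb A_K)$ are independent of everything else and are scaled to meet the power constraint. In \cite{src} they are multiples of the identity.

Whatever the updates are, the $\mb u_k$ are independent and uniform on the sphere of radius $\sqrt s$.

\subsection{Aggregation Scheme}
\subsubsection{First Layer}
Let $\mathcal Y=(\mb Y,\mb H,(\mb d_k,\mb A_k)_k)$. A \emph{decoder} is any family of square-integrable functions $\mb v_1,\ldots,\mb v_K\in\R^s$ of $\mathcal Y$ such that the numbers $\E\ip{\mb v_k}{\mb u_k}$ are nonnegative and not all zero. It may equalize, decode integer combinations, or estimate all signals jointly. It may err with any probability. It does not use $\mb R_k$ or $\sigma_k$.

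\subsubsection{Second Layer}
The server outputs
\begin{align}\label{agg}
\dw_{\mathrm G}=\frac1\eta\sum_k\sigma_k\mb R_k^\top\mb v_k,\qquad \eta=\frac1s\sum_k\E\ip{\mb v_k}{\mb u_k}.
\end{align}
Put $\beta_k=\ip{\mb v_k}{\mb u_k}/(s\eta)$, and define
\begin{align}
p_k=\E\beta_k,\qquad \Gamma_{jk}=\E\beta_j\beta_k\ \ (j\ne k),\qquad \Gamma_{kk}=\frac{\E\|\mb v_k\|^2}{s\eta^2},\qquad \Omega=\sum_{j,k}|\Gamma_{jk}|.
\end{align}
The $p_k$ are nonnegative and sum to one. The \emph{effective number of devices} is
\begin{align}\label{ke}
\Ke=\frac1{\operatorname{tr}\bs\Gamma}=\frac{\bigl(\sum_k\E\ip{\mb v_k}{\mb u_k}\bigr)^2}{s\sum_k\E\|\mb v_k\|^2}.
\end{align}
The constants $\eta$, $p_k$ and $\bs\Gamma$ do not depend on the learning task. We call the link \emph{symmetric} if $(p_k)$ and $\bs\Gamma$ are invariant under permutations of the devices.

\begin{theorem}\label{t1}
For all fixed updates $\dw_1,\ldots,\dw_K$,
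\begin{align}
\E\,\dw_{\mathrm G}=\sum_kp_k\dw_k,\qquad \E\|\dw_{\mathrm G}\|^2=\sum_{j,k}\Gamma_{jk}\ip{\dw_j}{\dw_k}.
\end{align}
Moreover, $\bs\Gamma$ is positive semidefinite and $1\le\Omega\le K/\Ke$.
\end{theorem}
\begin{IEEEproof}
Condition on $(\mb u_1,\ldots,\mb u_K,\mathcal Y)$. The rotations affect $\mathcal Y$ only through the $\mb u_k$. They therefore remain independent, and $\mb R_k$ is uniform among the orthogonal matrices that map $\widehat{\dw}_k$ to $\mb u_k$.

Write $\mb v_k=\eta\beta_k\mb u_k+\mb v_k^\perp$, where $\mb v_k^\perp\perp\mb u_k$. Replacing $\mb R_k$ by $(2\mb u_k\mb u_k^\top/s-\mb I)\mb R_k$ preserves its conditional law and negates $\mb R_k^\top\mb v_k^\perp$. Hence the vectors $\sigma_k\mb R_k^\top\mb v_k/\eta$ are conditionally independent with means $\beta_k\dw_k$. Their squared norms are $\|\mb v_k\|^2\|\dw_k\|^2/(s\eta^2)$. Taking expectations gives both identities.

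By the Cauchy--Schwarz inequality, $\bs\Gamma-\E\bs\beta\bs\beta^\top$ is a nonnegative diagonal matrix. So $\bs\Gamma\succeq0$ and $\Omega\ge\E(\sum_k\beta_k)^2\ge1$. Finally, $\Omega\le(\sum_k\sqrt{\Gamma_{kk}})^2\le K/\Ke$.
\end{IEEEproof}

\begin{theorem}\label{t2}
The largest value of $\Ke$ over all decoders is $s^{-1}\sum_k\E\|\E[\mb u_k\mid\mathcal Y]\|^2$. It is attained by $\mb v_k=\E[\mb u_k\mid\mathcal Y]$.
\end{theorem}
\begin{IEEEproof}
Substitute $\E\ip{\mb v_k}{\mb u_k}=\E\ip{\mb v_k}{\E[\mb u_k\mid\mathcal Y]}$ in \eqref{ke} and apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{remark}
Let $\mb H$ be fixed with rank $K$, and let $\mb A_k=c\mb I$. Zero forcing yields $\bs\lambda_k+\mb z_k$, where $\mb z_k\sim\mathcal N(\mb 0,c^{-2}[(\mb H^\top\mb H)^{-1}]_{kk}\mb I)$. Nearest-point decoding with weights $a_k\ge0$ then gives $\mb v_k=a_k(\mb u_k+\bs\epsilon_k+Q_\Lambda(\mb z_k))$. Hence $p_k=a_k/\mb 1^\top\mb a$ and
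\begin{align}
\frac1\Ke=\sum_k\frac{a_k^2}{(\mb 1^\top\mb a)^2}\Bigl(1+\sigma_{\mathrm q}^2+\frac1s\E\|Q_\Lambda(\mb z_k)\|^2\Bigr).
\end{align}
The first two summands correspond to the weight and quantization terms of \cite{src}. The third is the exact cost of decoding errors.
\end{remark}

\section{Convergence Analysis}
For $\zeta=0$, the following are the three assumptions of \cite{src}.

\textbf{Assumption 1 (Smoothness):} Each $\nabla F_k$ is $L$-Lipschitz.

\textbf{Assumption 2 (Gradient Noise):} The devices sample independently. Given the past, $\mb g_{k,t,i}$ has mean $\nabla F_k(\mb w_{k,t,i})$ and variance at most $\sigma_B^2=\sigma_{\mathrm g}^2/B$. Also, $\|\nabla F_k-\nabla F\|\le\zeta$ everywhere.

\textbf{Assumption 3 (Polyak--{\L}ojasiewicz Inequality):} For some $0<\delta\le L$, we have $\|\nabla F\|^2\ge2\delta(F-F^*)$ everywhere.

\begin{theorem}\label{t3}
Let Assumptions 1--3 hold. In round $t$, use any lattice, channel law and decoder, with parameters $K_{\mathrm e,t}$ and $\Omega_t$. If $\zeta>0$, assume that the links are symmetric. Let $0<\varepsilon\le1$ and $L\mu_t\tau\Omega_t\le\varepsilon^2/16$ for all $t$. Then
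\begin{align}
\mathcal E_T\le\Bigl(\prod_{t=0}^{T-1}c_t\Bigr)\mathcal E_0+\sum_{t=0}^{T-1}\Bigl(b_t+(1+\varepsilon)\frac L2\mathcal L_t\Bigr)\prod_{i=t+1}^{T-1}c_i,
\end{align}
where
\begin{align}
c_t=1-(2-\varepsilon)\mu_t\tau\delta,\qquad
b_t=\frac6\varepsilon L^2\mu_t^3(\tau-1)^2(\sigma_B^2+\tau\zeta^2),\qquad
\mathcal L_t=\mu_t^2\tau\,\frac{\sigma_B^2+2\tau\zeta^2}{K_{\mathrm e,t}}.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
The bound has the form of \cite[Theorem~3]{src}, but it includes decoding errors and contains no statistics of the random updates. For error-free transmission, $\mb v_k=\mb u_k$ gives $\Ke=K$ and $\Omega=1$. With $\zeta=0$, this recovers the term $\mathcal L_t$ of \cite[Corollary~1]{src}. Our contraction rate is larger by the factor $2-\varepsilon$. The price is a smaller range of step sizes, a larger constant in $b_t$, and the factor $1+\varepsilon$.
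\end{remark}

\begin{corollary}\label{c1}
In Theorem~\ref{t3}, let the link have the same law in every round. Take $t_0=32L\Omega/(\delta\varepsilon^2)$ and $\mu_t=2/((2-\varepsilon)\tau\delta(t+t_0))$. Then
\begin{align}
\mathcal E_T\le\frac{1+\varepsilon}{(1-\varepsilon/2)^2}\cdot\frac{L(\sigma_B^2+2\tau\zeta^2)}{2\delta^2\tau\Ke T}
+\frac{t_0^2\mathcal E_0}{T^2}+\frac{48L^2(\sigma_B^2+\tau\zeta^2)\ln(1+T)}{\varepsilon\delta^3\tau T^2}.
\end{align}
\end{corollary}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Decoding errors therefore cause no error floor, however often they occur. The next result explains why we changed the scheme. The proof in \cite{src} uses $\E\widehat{\dw}_k=\mb 0$, but subtracting the average entry of a random vector does not center it.

\begin{proposition}\label{p1}
There is an instance of Assumptions 1--3 with $\zeta=0$ and $K=s=2$ on which the original \texttt{FedCPU} violates \cite[Theorem~3]{src}, with its quantization term read in expectation. This holds with exact decoding and $\mb a=\mb 1$, for every lattice and every constant step size $0<\mu\le1/1296$.
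\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{Lattice Selection}
By Theorem~\ref{t3}, the design goal is to maximize $\Ke$. We now assume Rayleigh fading.

Our first design uses $\Lambda=q\mathbb Z^s$ and an integer $1\le m\le K$. For each coordinate $j$, choose a uniformly random set $\mathcal A_j$ of $m$ devices. Let $\mb A_k$ be diagonal, with $j$-th entry $c$ if $k\in\mathcal A_j$ and $0$ otherwise, where
\begin{align}
c^2=\frac{\gamma}{m\nu^2},\qquad \nu^2=1+\frac{q^2}4.
\end{align}

\begin{theorem}\label{t4}
This design meets the power constraint. It has symmetric coordinatewise decoders with the following properties.

(a) If $D=3\nu^2(2+2\pi\nu/q)^{m/M}/\gamma<1$, then $\Ke\ge m(1-\sqrt D)^2/\nu^2$.

(b) For all $K$, $M$, $s$ and $\SNR>0$, taking $q=1$ and a suitable $m$ gives $\Ke\ge\Ks/100$ and $\Omega\le40+3/\Ke$.
\end{theorem}
\begin{IEEEproof}
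See Appendix C.
\end{IEEEproof}

\begin{remark}
Take $m=K$ in (a), and let $\SNR\to\infty$ and then $q\to0$. This gives $\Ke\to K$. A single antenna therefore suffices to approach the ideal speedup, for any number of devices.
\end{remark}

High-dimensional lattices remove the constant $100$.

\begin{theorem}\label{t5}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $K\ge C_\varepsilon$, $\gamma\ge C_\varepsilon$ and $M\ge1$. For all $s\ge s_0(\varepsilon,K,M,\gamma)$, there are a lattice and matrices $\mb A_k$ for which the decoder of Theorem~\ref{t2} gives a symmetric link with $\Ke\ge(1-\varepsilon)\Ks$.
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\section{Converse Results}
We compare these guarantees with every protocol in the following class.

\begin{definition}\label{class}
In each round of a \emph{lattice protocol}, the server chooses a starting point and a positive step size from its past observations. The devices run \eqref{sgd} and report the mean and the standard deviation of the entries of $\dw_k$. Subject to the power constraint, they send
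\begin{align}\label{enc}
\mb x_k=\mb A_kQ_{\Lambda_k}(\mb B_k\dw_k+\mb d_k)+\mb C_k\dw_k+\mb f_k(\mb d_k).
\end{align}
The lattices may have any dimension. The lattices, the matrices and the functions $\mb f_k$ may depend on the server's past, on shared randomness, and on all reported scalars. Given these, the $\mb d_k$ are fresh independent dithers known to the server. The final model is any function of the server's observations. The protocol is \emph{uncoded} if $\mb A_k=\mb 0$ and $\mb C_k$ is a multiple of $\mb I$.
\end{definition}

This class contains \texttt{FedCPU} with any rule for $\mb a$, the scheme of Section III, and linear and modulo-lattice analog transmitters. An \emph{instance} is a loss together with a gradient oracle satisfying Assumptions 1--3.

\begin{theorem}\label{t6}
Let $s\ge3$, $E_0>0$ and $\bar K=(\sqrt{\Ks}+\sqrt{3K/s})^2$. For every $T$-round lattice protocol there is an instance with $\zeta=0$ and $\mathcal E_0\le E_0$ on which
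\begin{align}\label{lower}
\mathcal E_T\ge\Bigl(\frac{2\delta\tau\bar KT}{\sigma_B^2}+\frac{\pi^2}{E_0}\Bigr)^{-1}.
\end{align}
For uncoded protocols with $s\ge K$, the same holds with $\bar K=10M$.
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{corollary}
Let $\mathcal E_T^*$ be the infimum over lattice protocols of the worst-case gap over instances with $\zeta=0$ and $\mathcal E_0\le E_0$. If $s\ge\max\{3,K/\Ks\}$, then every limit point of
\begin{align}
\mathcal E_T^*\Big/\frac{\sigma_B^2}{2\delta\tau\Ks T}\qquad(T\to\infty)
\end{align}
lies in $[1/8,\,100L/\delta]$. If $s\to\infty$ and then $K,\gamma\to\infty$, the interval improves to $[1-o(1),\,(1+o(1))L/\delta]$, uniformly in $M$.
\end{corollary}
\begin{IEEEproof}
For the upper ends, combine Corollary~\ref{c1} with Theorems~\ref{t4} and~\ref{t5}, and let $\varepsilon\to0$ after $T\to\infty$. For the lower ends, use Theorem~\ref{t6}. Here $\bar K\le(1+\sqrt3)^2\Ks\le8\Ks$, and $\bar K\to\Ks$ as $s\to\infty$.
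\end{IEEEproof}

\begin{remark}
For fixed $M$ and $\SNR$, we have $\Ks=(2M+o(1))\ln K$. Lattice coding thus gains a factor of order $\ln K$ over uncoded analog transmission, even when the analog receiver is nonlinear and adapts its weights to the channel.
\end{remark}

\section{Conclusions}
Independent rotations make the effect of decoding errors on learning exactly computable. They lead to a convergence bound for any lattice, channel and decoder. For large models, the optimal speedup of blind lattice transmission is $\Ks$, in the sense of Corollary~2.

Some questions remain open. The converse covers the transmitters of Definition~\ref{class}, and not all nonlinear encoders or devices with memory. The upper and lower bounds differ by $L/\delta$. Finally, our joint decoders evaluate posterior means over a lattice, for which we give no efficient algorithm.

\appendices
\section{Proofs of Theorem~\ref{t3} and Corollary~\ref{c1}}
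Fix a round, condition on the past, and drop $t$. Write $\|\cdot\|_2=(\E\|\cdot\|^2)^{1/2}$. Set
\[
\mb w=\mb w_{\mathrm G,t},\quad \mb g=\nabla F(\mb w),\quad \mb g_k=\nabla F_k(\mb w),\quad G=\|\mb g\|,\quad V^2=\zeta^2+\sigma_B^2/\tau,\quad y=L\mu(\tau-1).
\]
Since $\Omega\ge1$, we have $y\le\varepsilon^2/16$. Let $\bs\xi_{k,i}$ be the gradient noise at step $i$. These vectors are centered and mutually orthogonal in $L^2$.

\textit{Local drift.} For $i\le\tau$,
\[
\mb w_{k,i}-\mb w=-\mu\Bigl(i\mb g_k+\sum_{j<i}\bs\xi_{k,j}+\sum_{j<i}\bigl(\nabla F_k(\mb w_{k,j})-\mb g_k\bigr)\Bigr).
\]
The first two terms together have $L^2$ norm at most $\tau((G+\zeta)^2+\sigma_B^2/\tau)^{1/2}\le\tau(G+V)$. The last sum has at most $\tau-1$ nonzero terms. So $r=\max_{i\le\tau}\|\mb w_{k,i}-\mb w\|_2$ satisfies $r\le\mu\tau(G+V)+yr$. With $\bar{\bs\xi}_k=\tau^{-1}\sum_i\bs\xi_{k,i}$, it follows that
\[
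\dw_k=-\mu\tau(\mb g_k+\bar{\bs\xi}_k+\mb e_k),\qquad \|\mb e_k\|_2\le Lr\frac{\tau-1}{\tau}\le W:=2y(G+V).
\]

\textit{First moment.} We have $\sum_kp_k\mb g_k=\mb g$, because either $\zeta=0$ or $p_k=1/K$. Theorem~\ref{t1} gives $\E\ip{\mb g}{\dw_{\mathrm G}}\le-\mu\tau(G^2-GW)$, and
\begin{align}\label{a1}
GW=2yG^2+2yVG\le\Bigl(\frac\varepsilon8+\frac\varepsilon5\Bigr)G^2+\frac5\varepsilon y^2V^2.
\end{align}

\textit{Second moment.} For random vectors $(\mb z_k)$, put $\|(\mb z_k)\|_\Gamma^2=\E\sum_{j,k}\Gamma_{jk}\ip{\mb z_j}{\mb z_k}$. This defines a seminorm, bounded by $\sqrt\Omega\max_k\|\mb z_k\|_2$.

If $\zeta>0$ and $K\ge2$, symmetry makes $\bs\Gamma$ act on $\mb 1^\perp$ as a scalar, which is at most $\operatorname{tr}\bs\Gamma/(K-1)$. Since $\sum_k(\mb g_k-\mb g)=\mb 0$, we get $\|(\mb g_k-\mb g)\|_\Gamma^2\le2\zeta^2/\Ke$. In the other cases this seminorm is zero. Orthogonality of the noise then gives
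\[
\|(\mb g_k-\mb g+\bar{\bs\xi}_k)\|_\Gamma^2\le N^2:=(2\zeta^2+\sigma_B^2/\tau)/\Ke.
\]
By Theorem~\ref{t1} and the triangle inequality, $\|\dw_{\mathrm G}\|_2\le\mu\tau(N+\sqrt\Omega(G+W))$. Use $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$, the step-size condition, and $(G+W)^2\le2(9/8)^2G^2+8y^2V^2$. This yields
\begin{align}\label{a2}
\frac L2\E\|\dw_{\mathrm G}\|^2\le(1+\varepsilon)\frac L2\mathcal L_t+\mu\tau\Bigl(0.16\,\varepsilon G^2+\frac\varepsilon2y^2V^2\Bigr).
\end{align}

\textit{Recursion.} Since $1/8+1/5+0.16<1/2$, smoothness together with \eqref{a1} and \eqref{a2} gives
\[
\E F(\mb w+\dw_{\mathrm G})\le F(\mb w)-\mu\tau(1-\varepsilon/2)G^2+b_t+(1+\varepsilon)\frac L2\mathcal L_t.
\]
By Assumption 3, $\mathcal E_{t+1}\le c_t\mathcal E_t+b_t+(1+\varepsilon)L\mathcal L_t/2$. As $c_t\ge0$, iterating proves the theorem.

The step sizes of Corollary~\ref{c1} are admissible. With $n=t+t_0$, the recursion gives $\mathcal E_{t+1}\le(1-2/n)\mathcal E_t+\alpha_1/n^2+\alpha_2/n^3$. Here $\alpha_1$ and $\alpha_2$ are the coefficients of $1/T$ and $\ln(1+T)/T^2$ in the corollary. Hence
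\[
n(n-1)\mathcal E_{t+1}\le(n-1)(n-2)\mathcal E_t+\alpha_1+\alpha_2/n.
\]
Summing over $t<T$ and using $t_0\ge2$ proves the corollary.

\section{Proof of Proposition~\ref{p1}}
In \cite{src}, $\vartheta_k$ and $\sigma_k$ are the mean and the standard deviation of the entries of $\dw_k$, and $\widehat{\dw}_k=(\dw_k-\vartheta_k\mb 1)/\sigma_k$, which we take to be $\mb 0$ if $\sigma_k=0$. For $K=s=2$, $\mb a=\mb 1$ and exact decoding, the receiver of \cite[Theorem~2]{src} outputs
\[
\dw_{\mathrm G}=\frac{\sigma_1+\sigma_2}{4(1+\sigma_{\mathrm q}^2)}\sum_{k=1}^2(\widehat{\dw}_k+\bs\epsilon_k)+\frac{\vartheta_1+\vartheta_2}2\mb 1.
\]
Its quantization term satisfies $\mathrm{QMSE}\le(\sigma_1^2+\sigma_2^2)/2$.

Take $F_k(\mb w)=\|\mb w\|^2/2$, $\tau=B=1$ and $\mb w_{\mathrm G,0}=\mb 0$. Let $\mb e=(1,-1)^\top/\sqrt2$. The stochastic gradient is $\mb w+\xi\mb e$, where $\xi$ is uniform on the dataset $\{2,-1,-1\}$. Then $L=\delta=1$ and $\sigma_{\mathrm g}^2=2$.

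Put $\omega_t=\ip{\mb e}{\mb w_{\mathrm G,t}}$ and $G_k=\omega_t+\xi_k$. Then $\sigma_k=\mu|G_k|/\sqrt2$ and $\widehat{\dw}_k=-\sqrt2\operatorname{sgn}(G_k)\mb e$. Therefore
\begin{align}\label{drift}
\E\omega_{t+1}=\E\omega_t-\frac{\mu\,\E\varphi(\omega_t)}{1+\sigma_{\mathrm q}^2},\qquad
\varphi(\omega)=\frac{\omega+\E|\omega+\xi|\;\E\operatorname{sgn}(\omega+\xi)}2.
\end{align}
For $|\omega|<1$ we have $\varphi(\omega)=(5\omega-2)/9$. Otherwise $\varphi(\omega)\le|\omega|+2/3$. In both cases $\varphi(\omega)\le2|\omega|-2/9$.

Since $\E\,\mathrm{QMSE}_t\le\mu^2(1+\mathcal E_t)$, the bound of \cite{src} would imply
\[
\mathcal E_T\le\frac{\mu^2}2\sum_{t<T}(2+\mathcal E_t)(1-\mu)^{T-1-t}\qquad\text{for all }T.
\]
By induction $\mathcal E_t\le2\mu$, so $\E|\omega_t|\le2\sqrt\mu$ for all $t$. Then $\E\varphi(\omega_t)\le-1/9$, and \eqref{drift} forces $\E\omega_t\to\infty$. This is a contradiction.

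\section{Proof of Theorem~\ref{t4}}
We use a form of the classical Bhattacharyya bound.

\begin{lemma}\label{bhat}
Let $\mb X$ be discrete with law $P$, and observe $f(\mb X)$ in independent standard Gaussian noise. Let $\mb X'$ be a conditionally independent draw from the posterior. For $\mb x\ne\mb x'$,
\[
\Pr(\mb X=\mb x,\mb X'=\mb x')\le\tfrac12\sqrt{P(\mb x)P(\mb x')}\,e^{-\|f(\mb x)-f(\mb x')\|^2/8}.
\]
The posterior mean has mean squared error $\frac12\E\|\mb X-\mb X'\|^2$.
\end{lemma}
\begin{IEEEproof}
Let $a$ and $b$ be the joint densities of the observation with $\mb x$ and with $\mb x'$. The probability is at most $\int ab/(a+b)\le\frac12\int\sqrt{ab}$, which is the stated Gaussian integral. The last claim holds because $\mb X$ and $\mb X'$ are conditionally i.i.d.
\end{IEEEproof}

Given $\mb u_k$, each entry of $\bs\lambda_k$ is an unbiased rounding of the corresponding entry of $\mb u_k$ to a neighboring multiple of $q$. Its second moment is thus at most $\nu^2$. So $\E\|\mb x_k\|^2\le c^2(m/K)s\nu^2=s\,\SNR$.

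Fix a coordinate, with active set $\mathcal A$. Collect the entries of the active devices in $\mb u,\bs\lambda\in\R^m$. The server sees $\mb y=c\mb H_{\mathcal A}\bs\lambda+\mb z$, where $\bs\lambda$ has i.i.d.\ entries and is independent of $\mb H_{\mathcal A}$. Our decoders output a vector $\mb v(\mb y,\mb H_{\mathcal A})$ for the active devices and zero for the others. They treat all devices alike, so the link is symmetric. All coordinates have the same law, so
\[
\eta=\E\ip{\mb v}{\mb u},\qquad \Ke=\eta^2/\E\|\mb v\|^2.
\]

\textit{Part (a).} Take $\mb v=\E[\bs\lambda\mid\mb y,\mb H_{\mathcal A}]$. If $P$ is the law of one entry of $\bs\lambda$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_{l\in q\mathbb Z}\sqrt{P(l)}\Bigr)^2\le2\nu^2\sum_{l\in q\mathbb Z}\frac1{\nu^2+l^2}\le\Phi:=2+\frac{2\pi\nu}q.
\]
For two points at squared distance $r$, the exponential in Lemma~\ref{bhat} has mean $(1+c^2r/4)^{-M}$ over the channel. Put $r_0=4\Phi^{m/M}/c^2$. For $r>r_0$,
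\[
r(1+c^2r/4)^{-M}\le r(c^2r/4)^{-M}\le r_0\Phi^{-m}.
\]
Summing over such pairs gives $\E\|\bs\lambda-\bs\lambda'\|^2\le r_0+r_0/2$. Hence $\E\|\bs\lambda-\mb v\|^2\le3r_0/4=mD$. Since $\E\ip{\bs\lambda}{\mb u}=\E\|\mb u\|^2=m$, we get $\eta\ge m(1-\sqrt D)$. Also $\E\|\mb v\|^2\le m\nu^2$. This proves (a).

\textit{Part (b), $\gamma\ge225$.} For $q=1$ we have $\nu^2=5/4$ and $\Phi\le10$. Take $m=\min\{K,\lfloor M\log_{10}(\gamma/15)\rfloor\}$. Then $D\le1/4$, so $\eta\ge m/2$ and $\Ke\ge m/5$. Since $\log_{10}(\gamma/15)\ge\frac12\log_{10}\gamma\ge1$,
\[
m\ge\min\{K,\tfrac M4\log_{10}\gamma\}\ge\tfrac1{20}\min\{K,2M\ln(1+\gamma)\}\ge\Ks/20.
\]

\textit{Part (b), $\gamma<225$.} Take $m=K$ and $\mb v=\mb H^\top\mb y$, and write $n=2M$. Then $\eta=cnK$. The identity $\E(\mb H^\top\mb H)^2=n(n+K+1)\mb I$ gives $nK\le\E\|\mb v\|^2\le n(n+K+1)\gamma+nK$. Thus
\[
\frac1\Ke\le\frac54\Bigl(\frac3{2K}+\frac{1+\gamma}{n\gamma}\Bigr)\le\frac{10}\Ks.
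\]
The last step uses $(1+\gamma)\ln(1+\gamma)/\gamma\le1+\ln226<6.5$.

\textit{The bound on $\Omega$.} The off-diagonal entries of $\bs\Gamma$ are equal. If they are negative, $\bs\Gamma\succeq0$ gives $\Omega\le2/\Ke$. Otherwise $\Omega\le\E(\sum_k\beta_k)^2+1/\Ke$. By Jensen's inequality over the coordinates, in both cases
\[
\Omega\le\E\ip{\mb v}{\mb u}^2/\eta^2+2/\Ke.
\]
Entries of $\mb u$ have fourth moment at most $3$. Entries of $\bs\lambda$ have fourth moment at most $(3^{1/4}+1)^4<30$. Hence $(\E\|\bs\lambda\|^4\,\E\|\mb u\|^4)^{1/2}\le10m^2$.

For the posterior mean, $\E\|\mb v\|^4\le\E\|\bs\lambda\|^4$, so $\E\ip{\mb v}{\mb u}^2/\eta^2\le40$. For $\mb v=\mb H^\top\mb y$, Gaussian fourth moments give
\[
\E\ip{\mb v}{\mb u}^2\le c^2n(n+2)\E\bigl[\|\bs\lambda\|^2\|\mb u\|^2\bigr]+nK\le\eta^2(20+1/\Ke).
\]
So $\Omega\le40+3/\Ke$ for both decoders.

\section{Proof of Theorem~\ref{t5}}
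Information is measured in nats. The next lemma is also used in Appendix E.

\begin{lemma}\label{sphere}
Let $\mb n$ be uniform on the unit sphere of $\R^d$, and let $\chi$ be the norm of a standard Gaussian vector in $\R^d$. For any observation $\mathcal O$,
\[
(\E\chi)^2\,\E\|\E[\mb n\mid\mathcal O]\|^2\le d\bigl(1-e^{-2I(\mb n;\mathcal O)/d}\bigr).
\]
Also $\operatorname{Var}\chi\le1$, so $(\E\chi)^2\ge d-1$.
\end{lemma}
\begin{IEEEproof}
Take $\chi$ independent of $(\mb n,\mathcal O)$. Then $\chi\mb n$ is standard Gaussian, its conditional mean is $(\E\chi)\E[\mb n\mid\mathcal O]$, and $I(\chi\mb n;\mathcal O)\le I(\mb n;\mathcal O)$. By the Gaussian distortion-rate function \cite{cover}, its mean squared error given $\mathcal O$ is at least $de^{-2I(\mb n;\mathcal O)/d}$. The variance bound is the Gaussian Poincar\'e inequality.
\end{IEEEproof}

\textit{Construction.} Fix $0<\alpha\le1/100$, and let $K$ and $\gamma$ be large in terms of $\alpha$. All $o(\cdot)$ terms refer to $s\to\infty$. Put
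\[
\ell=\lfloor\alpha K/8\rfloor\ge\alpha K/16,\qquad n=\min\{2M,4\ell\},\qquad \rho=1-\gamma^{-(1-2\alpha)n/K},\qquad q^2=1/\rho-1.
\]
Rogers \cite{rogers} showed that $\R^s$ has lattice coverings by balls with density $e^{o(s)}$. So we can choose $\Lambda$ with covering radius $q\sqrt s$ and $\operatorname{vol}\mathcal V=(2\pi eq^2)^{s/2}e^{o(s)}$.

Let the $\mb A_k$ be independent $s\times s$ matrices with i.i.d.\ $\mathcal N(0,\rho\,\SNR/(4s))$ entries. The power constraint holds because $\E\|\bs\lambda_k\|^2\le s(1+4q^2)\le4s/\rho$. The decoder of Theorem~\ref{t2} gives a symmetric link. By that theorem, it suffices to bound $\Ke$ for one other decoder.

Keep only $n$ rows of $\mb Y$ and $\mb H$. Let $\mb r_k=\bs\lambda_k-\mb d_k=\mb u_k+\bs\epsilon_k$ and $\mb v_k=\E[\mb r_k\mid\mathcal Y]$. Let $(\mb r_k')_k$ be a posterior draw of $(\mb r_k)_k$, and set $D_k=\rho\|\mb r_k-\mb r_k'\|^2/s$. Since $\|\mb r_k\|^2\le s(1+q)^2\le2s/\rho$, we have $D_k\le8$. Call the pair of tuples \emph{far} if $D_k\ge\alpha$ for at least $8\ell$ indices.

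\textit{A good channel event.} If $|\mathcal A|=8\ell$, then $\det(\mb H_{\mathcal A}\mb H_{\mathcal A}^\top)$ is a product of $n$ independent chi-square variables. Each has $j>4\ell$ degrees of freedom, so its moment of order $-\ell$ is $\prod_{i=1}^{\ell}(j-2i)^{-1}\le(2\ell)^{-\ell}$. Apply Markov's inequality and a union bound over at most $2^K$ sets. With probability at least $1-e^{-K}$,
\begin{align}\label{good}
\det(\mb H_{\mathcal A}\mb H_{\mathcal A}^\top)\ge(2\ell)^ne^{-2K/\ell}\qquad\text{whenever }|\mathcal A|=8\ell.
\end{align}

\textit{Far pairs are rare.} Let $\mathcal B$ be the centered ball of squared radius $s/\rho+s^{3/4}$. We have $\|\mb r_k\|^2\le s/\rho+2\ip{\mb u_k}{\bs\epsilon_k}$ and $\E\ip{\mb u_k}{\bs\epsilon_k}^2\le q^2s$. So, with probability $1-o(1)$, both tuples lie in
\[
\mathcal T=\prod_k\bigl((\Lambda-\mb d_k)\cap\mathcal B\bigr).
\]
Averaging over the independent dithers gives
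\[
\E|\mathcal T|=(\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal V)^K=(1-\rho)^{-Ks/2}e^{o(s)}=\gamma^{(1-2\alpha)ns/2}e^{o(s)}.
\]

Apply Lemma~\ref{bhat} given $\mb H$, the dithers and the $\mb A_k$. The prior $P$ depends only on the dithers. For a fixed pair of tuples, the mean of the exponential over the $\mb A_k$ is
\[
\det\Bigl(\mb I+\frac{\SNR}{16}\sum_kD_k\mb h_k\mb h_k^\top\Bigr)^{-s/2}.
\]
For a far pair, on the event \eqref{good}, this determinant is at least
\[
(\alpha\ell\,\SNR/8)^ne^{-2K/\ell}\ge(\alpha^2\gamma/128)^ne^{-32/\alpha}\ge\gamma^{(1-\alpha)n},
\]
provided $\gamma^\alpha\ge128e^{32/\alpha}/\alpha^2$. Also $(\sum_{\mathcal T}\sqrt P)^2\le|\mathcal T|$. A far pair therefore has probability at most
\[
e^{-K}+o(1)+\gamma^{-\alpha ns/2}e^{o(s)}=e^{-K}+o(1).
\]
Hence $\E\sum_kD_k\le\alpha K+64\ell+8K(e^{-K}+o(1))\le10\alpha K$. By Lemma~\ref{bhat},
\begin{align}\label{mse}
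\sum_k\E\|\mb r_k-\mb v_k\|^2\le5\alpha Ks/\rho.
\end{align}

\textit{From lattice points to updates.} Since $\E\|\mb r_k\|^2\le s/\rho$,
\[
I(\mb u_k;\mb r_k)=h(\mb r_k)-\ln\operatorname{vol}\mathcal V\le-\tfrac s2\ln(1-\rho)+o(s).
\]
Lemma~\ref{sphere} gives $\E\|\E[\mb u_k\mid\mb r_k]\|^2\le s(\rho+o(1))$. The vector $\mb r_k$ determines $\mb d_k$ and $\bs\lambda_k$, so $\mb u_k$ is independent of $\mathcal Y$ given $\mb r_k$. With \eqref{mse} and the Cauchy--Schwarz inequality,
\[
\sum_k\E\ip{\mb v_k}{\mb u_k}=Ks-\sum_k\E\ip{\mb r_k-\mb v_k}{\E[\mb u_k\mid\mb r_k]}\ge Ks\bigl(1-\sqrt{5\alpha}-o(1)\bigr).
\]
Also $\sum_k\E\|\mb v_k\|^2\le Ks/\rho$. So $\Ke\ge K\rho(1-\sqrt{5\alpha}-o(1))^2$.

It remains to compare $K\rho$ with $\Ks$. Suppose $n=2M$. For large $\gamma$ we have $(1-2\alpha)\ln\gamma\ge(1-3\alpha)\ln(1+\gamma)$, and concavity of $1-e^{-x}$ gives $K\rho\ge(1-3\alpha)\Ks$. Otherwise $n\ge\alpha K/4$, and $\rho\ge1-\gamma^{-\alpha/8}\ge1-\alpha$ for large $\gamma$. Choosing $\alpha$ small in terms of $\varepsilon$ completes the proof.

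\section{Proof of Theorem~\ref{t6}}
Take $F_k(\mb w)=\frac\delta2\|\mb w-\bs\theta\|^2$. Each stochastic gradient is $\delta(\mb w-\mb z)$, for a fresh sample
\[
\mb z=\bs\theta+\frac{\sigma_B}{\delta\sqrt s}\mb N,\qquad \mb N\sim\mathcal N(\mb 0,\mb I).
\]
Assumptions 1--3 hold with $\zeta=0$.

Fix $\bs\theta$, a round, and the server's past. Let $\kappa_i=(1-\mu\delta)^{\tau-1-i}$ for $0\le i<\tau$. Solving \eqref{sgd} gives
\[
\dw_k=\bar{\mb w}+\varsigma\mb S_k,\qquad \mb S_k=\sum_i\kappa_i\mb N_{k,i}/\|\bs\kappa\|,
\]
where $\bar{\mb w}$ and $\varsigma$ are constants. The $\mb S_k$ are independent standard Gaussian vectors. Let $\mathcal O_0$ be everything the server observes in this round. We claim that
\begin{align}\label{claim}
\E\Bigl\|\E\Bigl[\sum_k\mb S_k\Bigm|\mathcal O_0\Bigr]\Bigr\|^2\le s\bar K.
\end{align}

\textit{Step 1: Side information.} Choose a two-dimensional subspace $\Pi$ that contains $\mb 1$ and $\bar{\mb w}$, and put $d=s-2$. Write $\mb S_k=\mb S_k^\parallel+\chi_k\mb n_k$, where $\mb S_k^\parallel\in\Pi$, $\chi_k\ge0$, and $\mb n_k$ is uniform on the unit sphere of $\Pi^\perp$.

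Let $\mathcal G$ consist of all pairs $(\mb S_k^\parallel,\chi_k)$ and the shared randomness other than the dithers. It determines the reported scalars, and hence all parameters in \eqref{enc}. Let $\mathcal O=(\mathcal G,(\mb d_k)_k,\mb H,\mb Y)$ and $\mb m_k=\chi_k\E[\mb n_k\mid\mathcal O]$. Since $\mathcal O$ determines $\mathcal O_0$, the left side of \eqref{claim} is at most
\begin{align}\label{split}
2K+\E\Bigl\|\sum_k\mb m_k\Bigr\|^2.
\end{align}

\textit{Step 2: The $\mb m_k$ are orthogonal.} Fix $k$ and condition on $\mathcal G$. Put $\mb b=\bar{\mb w}+\varsigma\mb S_k^\parallel$, so that $\dw_k=\mb b+\varsigma\chi_k\mb n_k$. Let
\[
\mb d_k'=-\mb d_k-2\mb B_k\mb b+\bs\lambda,
\]
where $\bs\lambda\in\Lambda_k$ is the point that places $\mb d_k'$ in the Voronoi region. Consider the map
\[
\mathsf T:(\mb n_k,\mb d_k,\mb h_k)\mapsto(-\mb n_k,\mb d_k',-\mb h_k),
\]
which leaves $\mb Z$ and the variables of the other devices fixed. It is a measure-preserving involution.

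The map $\mathsf T$ sends the quantizer input $\mb p$ to $\bs\lambda-\mb p$. Almost surely, $Q_{\Lambda_k}(\bs\lambda-\mb p)=\bs\lambda-Q_{\Lambda_k}(\mb p)$. So the old and new signals satisfy
\[
\mb x_k+\mb x_k'=\mb A_k\bs\lambda+2\mb C_k\mb b+\mb f_k(\mb d_k)+\mb f_k(\mb d_k'),
\]
which is a function of $(\mathcal G,\mb d_k)$. The new channel output is $\mb Y-\mb h_k(\mb x_k+\mb x_k')^\top$. Thus $\mathcal O$ and $\mathcal O\circ\mathsf T$ determine each other, and conditioning on $\mathcal O$ commutes with $\mathsf T$.

It follows that $\mb m_k\circ\mathsf T=-\mb m_k$, while $\mb m_j\circ\mathsf T=\mb m_j$ for $j\ne k$. Therefore $\E\ip{\mb m_j}{\mb m_k}=0$, and \eqref{split} equals $2K+\sum_k\E\|\mb m_k\|^2$.

\textit{Step 3: General protocols.} The $\mb n_k$ are independent of each other and of $(\mathcal G,(\mb d_k)_k,\mb H)$. The channel is centered and independent of the signals, so $\E\|\mb Y\|_F^2\le2Ms(1+\gamma)$. With $I_k=I(\mb n_k;\mathcal O)$,
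\[
\sum_kI_k\le I(\mb n_1,\ldots,\mb n_K;\mathcal O)\le h(\mb Y)-h(\mb Z)\le Ms\ln(1+\gamma).
\]
Lemma~\ref{sphere} and concavity give
\[
(\E\chi_1)^2\sum_k\E\|\E[\mb n_k\mid\mathcal O]\|^2\le dK\bigl(1-(1+\gamma)^{-2Ms/(dK)}\bigr)\le s\Ks.
\]
The last step holds because $x(1-e^{-a/x})$ increases in $x$ for $a>0$. Now use $\operatorname{Var}\chi_k\le1$ and $\|\E[\mb n_k\mid\mathcal O]\|\le1$. Minkowski's inequality yields $\sum_k\E\|\mb m_k\|^2\le(\sqrt{s\Ks}+\sqrt K)^2$. Adding $2K$ gives at most $s\bar K$, which proves \eqref{claim}.

\textit{Step 4: Uncoded protocols.} Let $\mb S$ be the $K\times d$ matrix with rows $\chi_k\mb n_k^\top$. Subtract the known terms from $\mb Y$. Its component in $\Pi$ is then independent noise. Its component in $\Pi^\perp$ is $\mb Y^\perp=\mb W\mb S+\mb Z^\perp$, for a known matrix $\mb W$.

The posterior of $\mb S$ has density proportional to $\exp(-\|\mb Y^\perp-\mb W\mb S\|_F^2/2)$ on a product of spheres. This density is invariant under the reflection that fixes the row space of $\mb Y^\perp$ and negates its complement. So every $\mb m_k$ lies in that row space, and the matrix $\mb U$ with rows $\mb m_k^\top$ has rank at most $2M$. Therefore
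\[
\E\|\mb U\|_F^2=\E\ip{\mb U}{\mb S}\le\sqrt{2M}\,\bigl(\E\|\mb U\|_F^2\;\E\|\mb S\|_{\mathrm{op}}^2\bigr)^{1/2}.
\]
The operator norm of a standard Gaussian $K\times d$ matrix has mean at most $\sqrt K+\sqrt d$ \cite{davidson}, and variance at most $1$ by the Poincar\'e inequality. For $K\le s$, this gives $\E\|\mb U\|_F^2\le8Ms$. So \eqref{split} is at most $10Ms$, which proves \eqref{claim} with $\bar K=10M$.

\textit{Step 5: From one round to $T$ rounds.} The score for $\bs\theta$ of the samples of round $t$ is $\bs\Xi_t=(\delta\sqrt s/\sigma_B)\sum_{k,i}\mb N_{k,i}$. The score of the server's full transcript is the conditional mean of $\sum_t\bs\Xi_t$ given that transcript.

Later rounds depend on the samples of round $t$ only through the server's observations. So the conditional mean of $\bs\Xi_t$ depends only on the transcript up to round $t$, and these conditional means are martingale differences. Within a round, the samples affect $\mathcal O_0$ only through the $\mb S_k$. Moreover,
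\[
\E\Bigl[\sum_i\mb N_{k,i}\Bigm|\mb S_k\Bigr]=\frac{\mb 1^\top\bs\kappa}{\|\bs\kappa\|}\mb S_k,\qquad \frac{|\mb 1^\top\bs\kappa|}{\|\bs\kappa\|}\le\sqrt\tau.
\]
By \eqref{claim}, the Fisher information of the transcript has trace at most $J=T\tau\delta^2s^2\bar K/\sigma_B^2$, for every $\bs\theta$.

Give the coordinates of $\bs\theta-\mb w_{\mathrm G,0}$ independent densities $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a^2=2E_0/(\delta s)$. Every such instance has $\mathcal E_0\le E_0$. The Fisher information of this prior has trace $J_0=\pi^2s/a^2=\pi^2\delta s^2/(2E_0)$.

The multivariate van Trees inequality \cite{gill} states that every estimator $\widehat{\bs\theta}$ has $\E\|\widehat{\bs\theta}-\bs\theta\|^2\ge s^2/(J+J_0)$. Its regularity conditions hold because the transcript is a randomized function of finitely many Gaussian samples. Apply it to the final model and multiply by $\delta/2$. This gives \eqref{lower} on average over the prior, and hence for some $\bs\theta$.

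\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' \emph{AISTATS}, 2017.
\bibitem{src} S. M. Azimi-Abarghouyi and L. R. Varshney, ``Compute-update federated learning: A lattice coding approach over-the-air,'' arXiv:2409.06343, 2024.
\bibitem{zamir} R. Zamir and M. Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{uveqfed} N. Shlezinger, M. Chen, Y. C. Eldar, H. V. Poor, and S. Cui, ``UVeQFed: Universal vector quantization for federated learning,'' \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{aircpu} S. M. Azimi-Abarghouyi, ``Out-of-air computation: Enabling structured function extraction from wireless superposition,'' arXiv:2604.04312, 2026.
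\bibitem{bfel} M. M. Amiri, T. M. Duman, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Blind federated edge learning,'' arXiv:2010.10030, 2020.
\bibitem{wafel} S. M. Azimi-Abarghouyi and L. Tassiulas, ``Over-the-air federated learning via weighted aggregation,'' arXiv:2409.07822, 2024.
\bibitem{dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
\bibitem{wen} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{lee} C.-Z. Lee, L. P. Barnes, and A. \"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
\bibitem{jha} S. K. Jha, P. Mayekar, and H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
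\bibitem{jha2} S. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{barnes} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' arXiv:2102.05802, 2021.
\bibitem{suresh} A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, ``Distributed mean estimation with limited communication,'' \emph{ICML}, 2017.
\bibitem{drive} S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, ``DRIVE: One-bit distributed mean estimation,'' \emph{NeurIPS}, 2021.
\bibitem{eden} S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, ``EDEN: Communication-efficient and robust distributed mean estimation for federated learning,'' \emph{ICML}, 2022.
\bibitem{jeon} Y.-S. Jeon, M. M. Amiri, J. Li, and H. V. Poor, ``A compressive sensing approach for federated learning over massive MIMO communication systems,'' \emph{IEEE Trans. Wireless Commun.}, 2021.
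\bibitem{lapidoth} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{rogers} C. A. Rogers, ``Lattice coverings of space,'' \emph{Mathematika}, 1959.
\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\end{thebibliography}
\end{document}
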